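# Decoy instances: A black-box lower bound for measuring the accuracy of inference algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The output density of a sampling-based inference algorithm is usually intractable, so its accuracy must be measured indirectly. The AIDE estimator of Cusumano-Towner and Mansinghka does this by averaging $M$ meta-inference runs per output. It over-estimates the symmetrized KL divergence, sometimes severely. This paper shows that the over-estimate is essentially forced by the black-box interface. We assume atomless outputs and a bound $v$ on the second moment of the log weight ratio. For every such instance and every $M$, we construct decoy instances whose *true* divergence reaches the *expected AIDE estimate*, up to arbitrarily small error. Distinguishing the decoys from the original takes $\Omega(M)$ meta-inference calls. Consequently, instance by instance, AIDE matches any black-box upper confidence bound to within $\varepsilon$ nats using $O(1+v/\varepsilon^2)$ times as many repeated meta-inference calls. A second version concerns MCMC diagnostics that can only simulate the transition kernel. It gives the same lower bound on a chain that mixes in one step.

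## 1 Introduction

A practitioner who replaces a slow, trusted inference algorithm with a fast one needs to know how much accuracy was lost. The auxiliary inference divergence estimator (AIDE) [1] provides an answer that is conservative in expectation. Its bias does not increase with the number $M$ of meta-inference runs, but it can remain large at every affordable $M$. Its authors found this problem most severe for unannealed Markov chain Monte Carlo (MCMC), and left better meta-inference for MCMC as an open problem.

AIDE uses its inputs in a simple way. It spends the same effort on every output, keeps one weight from each trace, and averages. Another estimator could allocate effort adaptively, fit a model to the traces, or extrapolate in $M$. One might expect such methods to give much tighter bounds, at least on favorable instances.

This paper shows that, for atomless outputs and under a second-moment bound, there are no such instances. The key observation is that the noise in an average of $M$ weights can be disguised as real variation in the output density. Each additional meta-inference call reveals only $O(1/M)$ information about the disguise, in squared Hellinger distance. Writing $A_M$ for the expected AIDE estimate, we obtain three consequences.

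- A black-box 95% upper confidence bound that makes $Q$ meta-inference calls reports at least $A_{O(Q)}$ with probability 0.9. The constant is universal, and runs of the inference algorithms themselves are free.
- A similar limit holds for upper bounds in expectation that have bounded variance. It also holds for AIDE equipped with any new meta-inference algorithm built from the same black boxes.
- The same limits hold for an MCMC chain that mixes in one step, if the estimator must be valid for all uniformly ergodic reversible kernels and can only simulate the kernel.

These results do not restrict methods that use further structure, such as transition densities or the internal form of a sequential Monte Carlo (SMC) sampler.

## 2 Background

All spaces are standard Borel. Outputs lie in a space $\mathcal X$ with an atomless $\sigma$-finite measure $dx$. A discrete problem takes this form after an independent uniform coordinate is appended to each output. Our results then apply to the padded problem.

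An *instance* $I$ describes a gold-standard algorithm $g$ and a target algorithm $t$. For $a\in\{g,t\}$ it specifies a meta-inference sampler $r_a(du;x)$ over traces $u$ and a finite weight $\xi_a(u,x)\ge0$. A run of algorithm $a$ has joint law and output density

$$q_a(du,dx)=\xi_a(u,x)\,r_a(du;x)\,dx,\qquad q_a(x)=\int \xi_a(u,x)\,r_a(du;x)<\infty .$$

In [1] each weight may carry an unknown constant factor $Z$. We rescale so that $Z=1$, which only helps a competing estimator.

Define

$$\varphi(s,t)=(s-t)\log(s/t),\qquad \psi(s,t)=(s+t)\log^2(s/t).$$

Both vanish at $(0,0)$ and are infinite when exactly one argument is zero. The symmetrized KL divergence is $D(I)=\int\varphi(q_g,q_t)\,dx$.

AIDE runs each algorithm $N$ times. At each output it averages $M$ weights for each algorithm, using the trace that produced the output as one of them. It then takes the log ratio of the two averages, with the producing algorithm in the numerator. The estimate is the mean log ratio over gold-standard runs plus the mean over target runs.

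Let $S_g(x)$ and $S_t(x)$ be independent, with $S_a(x)$ the average weight of $M$ independent traces from $r_a(\cdot;x)$. A run of algorithm $a$ tilts the law of the traces by the weight of the first one. After the traces are randomly permuted, this tilt becomes $S_a(x)$. The expected AIDE estimate is therefore

$$A_M(I)=\int \mathbb E\,\varphi\big(S_g(x),S_t(x)\big)\,dx. \tag{1}$$

Theorem 1 of [1] states that $A_M(I)\ge D(I)$ and that $A_M(I)$ is nonincreasing in $M$.

We let $V(I)$ be the right side of (1) with $M=1$ and with $\psi$ in place of $\varphi$. It is the sum of the second moments of AIDE's two log ratios at $M=1$. Throughout, $v<\infty$ is fixed.

For probability laws, $h(P,P')=1-\int\sqrt{dP\,dP'}$ is the squared Hellinger distance. We write $X\le_{\rm cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$.

## 3 Bounding what a black-box estimator can certify

This section defines two kinds of access, places familiar estimators within them, and states the lower bound.

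### 3.1 Black-box estimators and their cost

An *estimator* is a randomized, adaptive procedure that calls an unknown member of a class $\mathcal C$, halts almost surely, and returns a value $\hat D$. Its computation is unrestricted. Its *cost* on an instance is the expected number of charged calls.

**Definition 1 (Meta-inference access).** Fix weight functions $\xi_g,\xi_t$, known in full to the estimator. The class $\mathcal C$ contains all instances with these weight functions and $V<v$. The estimator may run either algorithm and observe $(u,x)$. It may also request $u\sim r_a(\cdot;x)$ at any $x$. Such a request is *charged* only if the estimator already holds a trace of algorithm $a$ for that $x$. Every member of $\mathcal C$ is a *reference instance*.

**Definition 2 (Kernel access).** Fix a normalized posterior density $\pi$, an initial density $q_0=w\pi$ with $\int\psi(\pi,q_0)\,dx<v$, and a chain length $T\ge1$. All are known to the estimator, which can therefore sample $\pi$ exactly. The class $\mathcal C$ has one instance for each uniformly ergodic $\pi$-reversible kernel $K$. Its gold standard is $\pi$, with an empty trace, and its target is $q_0K^T$. Meta-inference is the reverse chain of [1]: run $K$ for $T$ steps from $x$, reach $x_0$, and use the weight $\pi(x)w(x_0)$.

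The estimator may request a draw from $K(x,\cdot)$ at any $x$, and each request is charged. The *reference instance* is the ideal chain $K(x,\cdot)=\pi$, for which $D=0$.

### 3.2 Examples

**AIDE.** Its cost is $4N(M-1)$ under meta-inference access and $2NMT$ under kernel access.

**Bias corrections.** Jackknife corrections, multilevel estimators and randomized truncations of the weight averages all use meta-inference access. So do estimators that fit a model across many traces and outputs.

**New meta-inference algorithms.** A *replacement scheme* assigns to each $J\in\mathcal C$ another instance with the same two output densities. The new instance may have different trace spaces and unknown constants $Z$. We require that AIDE on the new instance, with $N=1$ and some fixed number of meta-inference runs, can be executed using the permitted calls to $J$. Under kernel access, this covers meta-inference algorithms for MCMC whose samplers and weights use $K$ only by simulating it.

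### 3.3 The lower bound

**Theorem 1 (Decoys).** *Under either kind of access, let $I$ be a reference instance, and fix an estimator with cost at most $Q>0$ on $I$. For every $M\ge1$ and $d<A_M(I)$, there are random instances $I_1,I_2,\dots$ such that*

$$\Pr\big(I_n\in\mathcal C\text{ and }D(I_n)>d\big)\to1,\qquad \limsup_n h(P,P_n)\le \frac{120\,Q}{M}.$$

*Here $P$ is the law of the estimator's transcript on $I$, and $P_n$ is its law on $I_n$, averaged over $I_n$.*

A gold standard with an empty trace, such as an exact posterior sampler, is left unchanged by the construction.

**Theorem 2 (Lower bounds).** *Under either kind of access, let $I$ be a reference instance on which an estimator has cost at most $Q>0$.*

*(a) If $\Pr_J(\hat D\ge D(J))\ge1-\alpha$ for all $J\in\mathcal C$, then for every $M$,*

$$\Pr\nolimits_I\big(\hat D\ge A_M(I)\big)\ge1-\alpha-16\sqrt{Q/M}.$$

*(b) If $\mathbb E_J\hat D\ge D(J)$ and $\operatorname{Var}_J\hat D\le\sigma^2$ for all $J\in\mathcal C$, then for every $M\ge3600Q$,*

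$$\mathbb E_I\hat D\ge A_M(I)-60\,\sigma\sqrt{Q/M}.$$

*(c) If $\hat D$ is the AIDE estimate of a replacement scheme, with no assumption on its variance, then for every $L>0$ and $M\ge3600Q$,*

$$\mathbb E_I\hat D\ge A_M(I)-\frac{v}{2L}-30(L+1)\sqrt{Q/M}.$$

AIDE itself meets the hypotheses of (b), uniformly in $M$.

**Proposition 3.** *On every instance $I$ and for every $M$, AIDE has variance at most $V(I)/N$.*

The proofs are in the appendix. To see the idea, attach to each output a hidden pool of $M$ traces, and let meta-inference draw from that pool. The pool's average weight becomes the true output density, so the true divergence becomes (1). However, a repeated trace exposes this decoy after about $\sqrt M$ calls.

To withstand order $M$ calls, we keep much less of the pool. We retain approximate locations of its two extreme weights and a coarse quantile of the average of half the remaining weights. That quantile has bounded entropy. Yet the conditional mean of the half-pool given its quantile is at least as variable, in convex order, as the average of both halves. The decoy therefore loses none of the divergence.

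## 4 Related Work

AIDE [1] generalizes the reverse-annealing bounds of Grosse, Ancha and Roy [2]. Brekelmans et al. [3] show that averaging $M$ weights tightens an evidence upper bound by at most $\log M$. Chatterjee and Diaconis [4] relate the sample size of importance sampling to the exponential of a KL divergence. Both results concern particular estimators, whereas Theorem 2 concerns arbitrary adaptive ones.

The closest lower bounds are those of McAllester and Stratos [5]. They show that distribution-free lower confidence bounds on information from $n$ samples are $O(\log n)$. We borrow their strategy of applying an estimator's guarantee to an indistinguishable alternative. Kurennoy et al. [6, Theorem 6] obtain a barrier for upper certificates by hiding a rare branch of high weight. Dughmi and Pour [7] compare learners with the best certifiable guarantee through an empirical-distribution argument that, like the hidden pool above, squares the sample size.

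Dang et al. [8] construct, for every distribution with a finite mean, a Hellinger-close distribution with a substantially different mean. Our setting needs a whole family of alternatives. The family must average exactly to the original law, because the estimator may inspect arbitrarily many outputs. Its means must also dominate the sample average in convex order, because we aim for $A_M$ without a multiplicative loss. To our knowledge, this decomposition and the resulting bound by the full curve $M\mapsto A_M$ are new.

For MCMC, Bhatnagar, Bogdanov and Mossel [9] prove worst-case computational hardness of convergence testing. Our kernel bound is unconditional and applies to every pair $(q_0,\pi)$ in Definition 2, but it assumes oracle access. The meta-inference algorithm of Lew et al. [10] evaluates transition densities, and the diagnostic of Corenflos and Dau [11] uses coupled kernels. Both go beyond that access.

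Two ingredients of the proof are known. The entropy bound for a conditioned product measure is due to Csiszár [12]. The martingale step in Lemma 3 is a form of Jayram's Hellinger subadditivity [13], which we prove for completeness.

## 5 Applications

### 5.1 Comparing AIDE with arbitrary estimators

Under meta-inference access, take any 95% upper confidence bound with cost $Q>0$ on $I$, and let $M=\lceil102400\,Q\rceil$. By Theorem 2(a), it reports at least $A_M(I)$ with probability at least 0.9.

Now run AIDE with this $M$ and $N=\lceil20v/\varepsilon^2\rceil$, and add $\varepsilon$. By Proposition 3 and Chebyshev's inequality, the result is a 95% upper confidence bound on all of $\mathcal C$. On $I$ it is at most $A_M(I)+2\varepsilon$ with probability at least 0.95. Its cost is $O((1+v/\varepsilon^2)Q)$.

For an estimator as in Theorem 2(b) and $0<\varepsilon\le\sigma$, take $M=\lceil3600\sigma^2Q/\varepsilon^2\rceil$ and $N=\lceil v/\sigma^2\rceil$. AIDE then meets the same variance bound, and its bias on $I$ is at most $\varepsilon$ larger. Its cost is $O((v+\sigma^2)Q/\varepsilon^2)$.

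### 5.2 Estimators that use one trace per output

Suppose an estimator as in Theorem 2(b) never obtains two traces of the same algorithm for the same output. It then has zero cost under meta-inference access. Letting $Q\downarrow0$ gives $\mathbb E_I\hat D\ge A_1(I)$ for every $I\in\mathcal C$. Thus AIDE with $M=1$ has exactly the smallest bias among these estimators, however many runs they use.

### 5.3 Evaluating a perfectly mixing Markov chain

For the ideal chain, $A_M=\mathbb E[S\log S]-\mathbb E\log S$, where $S$ averages $M$ independent copies $W_i$ of $w(x)$ with $x\sim\pi$. Jensen's inequality gives $\mathbb E\log S\le0$. By symmetry,

$$A_M\ge\mathbb E[W_1\log S]\ge\mathbb E[W_1\log(W_1/M)]=\mathrm{KL}(q_0\|\pi)-\log M.$$

Consider a standard Gaussian prior on $\mathbb R^k$ and $n$ observations with identity noise covariance and sample mean zero. Initialize the chain at the prior. Any 95% upper confidence bound with kernel access and cost $Q\ge1$ reports at least

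$$\tfrac k2\big(n-\log(n+1)\big)-\log Q-12$$

with probability at least 0.9. Certifying a divergence below a fixed constant therefore takes $\exp(\Omega(kn))$ transitions as $kn$ grows, although the chain is exact after one.

## 6 Discussion

*Does a large AIDE estimate mean that inference is inaccurate?* It need not, as Section 5.3 shows. A large $A_M$ does mean that an algorithm with that much error could have produced essentially the same observations, on any budget much smaller than $M$. The expected AIDE curve thus describes how much accuracy can be certified at each budget, up to the factor in Section 5.1.

*Where can improvement come from?* Beyond that factor, it must use information outside the interface or give up the guarantees in Theorem 2. The decoys vary rapidly with $x$, and a decoy for an SMC sampler need not be an SMC sampler. Known smoothness, transition densities or couplings can exclude them.

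We have not optimized the constants or determined the best dependence on $v$ and $\varepsilon$ in Section 5.1. Under kernel access, we prove the bound only at the ideal chain.

## Appendix A. Hiding a sample average in a mixture

The *rank* of a real random variable $X$ with distribution function $F$ is $F(X-)+\zeta\,(F(X)-F(X-))$, where $\zeta$ is an independent uniform variable. The rank is uniform on $(0,1)$, and $X$ is almost surely its quantile function evaluated at the rank. For fixed $\zeta$, the rank is nondecreasing in $X$.

For $i\in\mathbb Z$, let $t_i=2^i/(1+2^i)$, and call $[t_i,t_{i+1})$ *bin $i$*. Its length $\beta_i$ satisfies

$$\beta_i=t_i(1-t_{i+1})=\tfrac12\,t_{i+1}(1-t_i)\ge\tfrac12\gamma(1-\gamma)\quad\text{for all $\gamma$ in bin } i. \tag{2}$$

**Lemma 1.** *Let $H,H'$ be independent copies of an integrable random variable, and let $B$ be the bin of the rank of $H$. Then $(H+H')/2\le_{\rm cx}\mathbb E[H\mid B]$.*

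*Proof.* The means agree, so it suffices to compare expectations of $(\cdot-z)_+$ for each $z$. By translation, take $z=0$. The identity

$$s_++t_+-(s+t)_+=\min(s_+,t_-)+\min(s_-,t_+)$$

gives

$$\mathbb EH_+-\mathbb E\big(\tfrac{H+H'}2\big)_+=\mathbb E\min(H_+,H'_-). \tag{3}$$

Also,

$$\mathbb EH_+-\mathbb E\big(\mathbb E[H\mid B]\big)_+=\sum_i\min\big(\mathbb E[H_+;B=i],\,\mathbb E[H_-;B=i]\big). \tag{4}$$

We must show that (4) is at most (3). The quantile function $G$ of $H$ is monotone, so at most one term of (4) is nonzero. If term $i$ is nonzero, it is at most $\beta_ic$, where $c=\min(G(t_{i+1}),-G(t_i))>0$.

With probability $(1-t_{i+1})t_i=\beta_i$, the rank of $H$ exceeds $t_{i+1}$ and the rank of $H'$ is below $t_i$. Hence (3) is at least $\beta_ic$. ∎

**Lemma 2.** *Fix $M\ge1$. For each resolution $j\ge1$, there is a countable positive probability vector $(p_\theta)$, depending only on $M$ and $j$, with the following property. For any probability law $r$ and $r$-integrable $W\ge0$, there are probability laws $R_\theta=\rho_\theta r$ such that:*

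*(i) $\sum_\theta p_\theta\rho_\theta(u)=1$ for every $u$.*

*(ii) $\sum_\theta p_\theta\rho_\theta(u)\,h(R_\theta,r)\le16/M$ for every $u$.*

*(iii) For $\theta\sim p$, the mean $Y_\theta=\int W\,dR_\theta$ converges in law as $j\to\infty$. The limit dominates the average of $M$ independent copies of $W$ in convex order.*

*The construction is measurable in any parameter on which $r$ and $W$ depend measurably.*

*Proof.* We construct a label $\theta$ jointly with $u_1\sim r$ and set $\rho_\theta(u)=\Pr(\theta\mid u_1=u)/p_\theta$, omitting labels of probability zero. Then $R_\theta$ is the law of $u_1$ given $\theta$, and (i) holds almost everywhere.

It suffices to prove (ii) almost everywhere as well. On the exceptional null set we redefine every $\rho_\theta$ to be 1. Property (ii) there follows by integrating its almost-everywhere version against $r$.

If $M<16$, let $\theta$ be the dyadic interval of length $2^{-j}$ containing the rank of $W(u_1)$. Then (ii) follows from $h\le1$, and $Y_\theta\to W(u_1)$ gives (iii). Assume now that $M\ge16$.

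*The label.* Put $k=\lfloor M/2\rfloor-1$ and $m=2k+2\le M$. Draw $u_1,\dots,u_m$ independently from $r$. Let $U_1,\dots,U_m$ be the ranks of their weights, and let $G$ be the quantile function of $W$.

Let $U_-$ and $U_+$ be the smallest and largest ranks. Given these, the other $2k$ ranks, listed in index order, are independent and uniform on $(U_-,U_+)$. Call them *interior*. The positions of the two extremes are uniform and independent of all these values.

Let $H$ and $H'$ be the averages of $G$ over the first $k$ and the last $k$ interior ranks. Let $\Gamma$ be the rank of $H$ under its conditional law given $U_\pm$, and let $B$ be the bin of $\Gamma$. Thus $\Gamma$ is uniform and independent of $U_\pm$.

Choose nested countable partitions of the range of $(U_-,U_+)$. At resolution $j$, require that cells have diameter at most $2^{-j}$ and that $\log(U_+-U_-)$ varies by at most $1/(4k)$ on each cell. The label $\theta$ consists of $B$ and the cell containing $(U_-,U_+)$. Its law does not depend on $r$ or $W$. Only distribution functions, quantiles and integration are used, so the construction is measurable in parameters.

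*Property (iii).* Given $(U_\pm,B)$, the first $k$ interior ranks have a common marginal law $\nu$. The conditional law of $U_1$ is

$$\tfrac1m\delta_{U_-}+\tfrac1m\delta_{U_+}+\tfrac{2k}{m}\nu. \tag{5}$$

By martingale convergence, $Y_\theta$ tends to

$$\tfrac1m\big(G(U_-)+G(U_+)+2k\,\mathbb E[H\mid U_\pm,B]\big).$$

The average of all $m$ weights is the same expression with $(H+H')/2$ in place of the conditional mean. Lemma 1, applied given $U_\pm$, shows that the limit dominates this average. Since $m\le M$, it also dominates the average of $M$ weights.

*Property (ii).* Given $U_\pm$, conditioning on $B$ multiplies the density of the first $k$ interior ranks by at most $1/\beta_B$. Superadditivity of KL divergence against a product measure gives

$$\mathrm{KL}\big(\nu\,\|\,\mathrm{Unif}(0,1)\big)\le\frac1k\log\frac1{\beta_B}+\log\frac1{U_+-U_-}.$$

By Jensen's inequality, $1-h(\nu,\mathrm{Unif})\ge e^{-\mathrm{KL}/2}$. Hence the squared Hellinger distance from (5) to the uniform law is at most

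$$1-(1+1/k)^{-1/2}e^{-\mathrm{KL}/2}\le\tfrac12(1/k+\mathrm{KL}).$$

We average over a cell using convexity of $h$. We then pass from $U_1$ to $u_1$ by data processing, since $u_1$ and $\theta$ are conditionally independent given $U_1$. Almost surely,

$$h(R_\theta,r)\le\frac1{2k}\left(\frac54+\log\frac1{\beta_B}+k\log\frac1{U_+-U_-}\right). \tag{6}$$

We bound the expectation of the right side given $U_1=s$, uniformly in $s$. The range $U_+-U_-$ is at least the range of the other $m-1$ ranks, which has law $\mathrm{Beta}(m-2,2)$. Therefore

$$\mathbb E\Big[\log\tfrac1{U_+-U_-}\,\Big|\,U_1=s\Big]\le\tfrac1{m-2}+\tfrac1{m-1}\le\tfrac1k. \tag{7}$$

Next let $f=-\log(1-\Gamma)$. Given $U_\pm$ and their positions, $f$ has mean and variance 1. This handles the case in which $U_1$ is extreme.

For the interior case, condition on $U_\pm$. Let $\mu(s)$ be the mean of $f$ given that the first interior rank is $s$. This function is nondecreasing. Put $\lambda=(U_+-s)/(U_+-U_-)$, and let $C\sim\mathrm{Bin}(k,\lambda)$ count those of the first $k$ interior ranks that exceed $s$. Symmetry and Cauchy–Schwarz give

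$$k\lambda\,\mu(s)\le\mathbb E[Cf\mid U_\pm]\le k\lambda+\sqrt{k\lambda}.$$

Thus $\mu(s)\le1+(k\lambda)^{-1/2}$.

Now average over $U_\pm$ given $U_1=s$. When $U_1$ is interior, $U_+$ is the maximum of the other $m-1$ ranks, and $\lambda\ge1-s/U_+$. For $0<z<1$, put $s'=\min(1,s/(1-z))$. Then

$$\Pr(U_1\text{ interior},\ \lambda\le z\mid U_1=s)\le (s')^{m-1}-s^{m-1}\le1-(1-z)^{m-1}\le3kz.$$

So $(k\lambda)^{-1/2}\mathbf 1\{U_1\text{ interior}\}$ exceeds $y$ with conditional probability at most $\min(1,3/y^2)$. Its conditional mean is at most $2\sqrt3$. It follows that $\mathbb E[f\mid U_1=s]\le1+2\sqrt3$.

Reversing the order of all ranks gives the same bound for $-\log\Gamma$. By (2),

$$\mathbb E\big[\log(1/\beta_B)\mid U_1=s\big]\le\log2+2+4\sqrt3<9.7 .$$

Together with (7), this bounds the conditional mean of (6) by $6/k\le12/(M-3)\le16/M$. Averaging over $U_1$ given $u_1$ proves (ii). ∎

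## Appendix B. Adaptive calls and random labels

A transcript $\tau$ records the estimator's random seed, calls and answers. Suppose its charged calls are grouped into *families*. Each family has a law $r$, decomposed as in Lemma 2, and a *root* $u^\circ$. The family of a call, its law and its root are determined before the call is answered. The answer is a fresh draw from $r$. Define

$$\Lambda(\tau)=\prod_{\text{families}}\ \sum_\theta p_\theta\,\rho_\theta(u^\circ)\prod_{\text{charged answers }u}\rho_\theta(u), \tag{8}$$

where the inner product runs over the given family.

**Lemma 3.** *If the interaction halts almost surely and has cost at most $Q$, then $\mathbb E\sqrt\Lambda\ge1-120Q/M$.*

*Proof.* Give each family an independent hidden label with probabilities $p_\theta\rho_\theta(u^\circ)$. The labels do not affect the interaction. Let $X_i^2$ be the product of $\rho_\theta(u)$ over the charged answers among the first $i$ calls, using each family's label, with $X_i\ge0$. Then $\Lambda=\mathbb E[X_{\rm end}^2\mid\tau]$, so $\mathbb E\sqrt\Lambda\ge\mathbb EX_{\rm end}$.

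Let $h_i=h(R_\theta,r)$ for the family of call $i$ if that call is charged, and let $h_i=0$ otherwise. Given the visible history, each label still has its original law. Lemma 2(ii) therefore gives

$$\eta:=\mathbb E\sum_ih_i\le16Q/M.$$

With the labels included in the filtration, $X_i^2$ is a martingale with mean 1. Given the past and the next call, $X_i$ has mean $X_{i-1}(1-h_i)$.

Stop when $X_i>3$ or the interaction ends, and call the stopped value $X_*$. The stopped process is bounded in $L^2$, so

$$1-\mathbb EX_*\le3\eta,\qquad \mathbb E(X_*-1)^2\le2(1-\mathbb EX_*)\le6\eta .$$

For $y>3$ we have $y\le\frac34(y-1)^2$, and hence $\mathbb E[X_*;X_*>3]\le4.5\eta$. If $X_*\le3$, then $X_*=X_{\rm end}$. Thus $\mathbb EX_{\rm end}\ge1-7.5\eta$. ∎

Fix nested finite partitions of $\mathcal X$ that separate points. Give each cell of the $n$th partition an independent copy of a random seed $\zeta$. Write $\zeta_n(x)$ for the seed of the cell containing $x$.

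**Lemma 4.** *If $F\ge0$ and $\int\mathbb EF(\zeta,x)\,dx<\infty$, then $\int F(\zeta_n(x),x)\,dx$ converges to this integral in probability.*

*Proof.* Let $\omega$ be a positive probability density on $\mathcal X$. If $F\le b\,\omega$, the random integral has the required mean and variance at most $b^2\sum_{\text{cells }c}\omega(c)^2$. The sum decreases to the $\omega\otimes\omega$ measure of the diagonal, which is zero.

For general $F$, truncate at $b\,\omega$. The expected remainder does not depend on $n$ and vanishes as $b\to\infty$. ∎

## Appendix C. Proofs

For $L>0$ define

$$\varphi_L(s,t)=\max_{|z|\le L}\big[s(1+z-e^{-z})+t(1-z-e^{z})\big].$$

This function is symmetric, convex, Lipschitz and positively homogeneous. It satisfies

$$0\le\varphi_L\le(L+1)(s+t),\qquad \varphi_L\le\varphi\le\varphi_L+\frac{\psi}{4L}. \tag{9}$$

The first pair of bounds is immediate. For the second, let $y=\log(s/t)$. The unconstrained maximum is attained at $z=y$ and equals $\varphi$. If $y>L$, the choice $z=L$ gives at least $L(s-t)$, so the deficit is at most $(s+t)(y-L)\le(s+t)y^2/(4L)$. The case $y<-L$ is symmetric.

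### Proof of Proposition 3

The function $(y+1)\log^2y$ has second derivative $2[(y-1)\log y+y+1]/y^2>0$. Its perspective $\psi$ is therefore jointly convex. Jensen's inequality gives

$$\int\psi(q_g,q_t)\,dx\le\int\mathbb E\,\psi(S_g,S_t)\,dx\le V(I). \tag{10}$$

As in (1), the middle term is the sum of the second moments of AIDE's two log ratios. All runs are independent, so the variance is at most $V(I)/N$. ∎

### Proof of Theorem 1 under meta-inference access

Apply Lemma 2 to $r_a(\cdot;x)$ and $\xi_a(\cdot,x)$ for every $a$ and $x$. This gives densities $\rho_{a,\theta}(u,x)$ and means $Y_{a,\theta}(x)$.

By (9) and (10), we can choose $L$ with $\int\mathbb E\varphi_L(S_g,S_t)\,dx>d$. Apply Lemma 2(iii) to each argument in turn. By Fatou's lemma, some resolution satisfies

$$\int\mathbb E\,\varphi_L\big(Y_{g,\theta}(x),Y_{t,\theta'}(x)\big)\,dx>d, \tag{11}$$

where $\theta,\theta'\sim p$ are independent. Fix this resolution.

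*Construction.* Give every cell of the $n$th partition two independent labels from $p$, one for each algorithm. Let $\rho_a(u,x)$ and $Y_a(x)$ be the density and mean selected by the label of the cell of $x$. By Lemma 4, $Z_a:=\int Y_a\,dx\to1$ in probability.

A small correction makes the normalization exact. Define

$$e_a(u,x)=\mathbf 1\{\xi_a(u,x)>q_a(x)\}-r_a\big(\xi_a(\cdot,x)>q_a(x);x\big),\qquad r_a^\pm=(1\pm e_a)\,r_a .$$

These are probability kernels bounded by $2r_a$. They satisfy

$$\iint\xi_a\,r_a^\pm\,dx=1\pm\kappa_a,\qquad \kappa_a=\iint(\xi_a-q_a(x))_+\,r_a\,dx .$$

If $\kappa_a=0$, then $Z_a=1$ and we put $\epsilon_a=0$. Otherwise put $\epsilon_a=|Z_a-1|/(|Z_a-1|+\kappa_a)$. Let

$$r_{a,n}=(1-\epsilon_a)\rho_a\,r_a+\epsilon_a\,r_a^\pm,$$

using the plus sign when $Z_a<1$ and the minus sign otherwise. Then $\iint\xi_a\,r_{a,n}\,dx=1$ and $\epsilon_a\to0$ in probability. These kernels, with the original weights, define $I_n$. For an empty trace, $r_{a,n}=r_a$.

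*Divergence.* The output density of algorithm $a$ in $I_n$ is within $\epsilon_a(Z_a+2)$ of $Y_a$ in $L^1$. Since $\varphi\ge\varphi_L$ and $\varphi_L$ is Lipschitz, Lemma 4 and (11) give $\Pr(D(I_n)>d)\to1$.

*Membership in $\mathcal C$.* We have

$$V(I_n)\le\iiint\psi(\xi_g,\xi_t)\,(\rho_g+2\epsilon_g)(\rho_t+2\epsilon_t)\,r_g\,r_t\,dx .$$

The term containing $\rho_g\rho_t$ tends to $V(I)$ in probability, by Lemmas 2(i) and 4. Each other term is a vanishing factor times an integral with expectation $V(I)$. Thus $\Pr(V(I_n)<v)\to1$.

*Indistinguishability.* Group the traces in a transcript by their pair $(a,x)$, and take the first trace in each group as its root. Under $P$, each run of an inference algorithm almost surely returns a new output. Every trace other than a root therefore comes from a charged call, and Lemma 3 applies.

For either type of call, the law of the answer on $I_n$ dominates $(1-\epsilon_a)\rho_a(u,x)$ times its law on $I$. Let $\Lambda_n(\tau)$ be the product of these factors along $\tau$, averaged over the labels. Then $P_n\ge\Lambda_nP$ as measures. Failure to halt outside $\mathcal C$ is treated as an extra outcome.

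For fixed $\tau$ and large $n$, its distinct outputs lie in distinct cells. Its families then have independent labels with law $p$. Since $\epsilon_a\to0$ in probability, summing over label assignments gives $\liminf_n\Lambda_n(\tau)\ge\Lambda(\tau)$. Fatou's lemma and Lemma 3 yield

$$\liminf_n\big(1-h(P,P_n)\big)\ge\mathbb E_P\sqrt\Lambda\ge1-120Q/M. \tag{12}$$

∎

### Proof of Theorem 1 under kernel access

Apply Lemma 2 with $r=\pi$ and $W=w$. For the ideal chain, $A_M=\mathbb E\varphi(1,S)$, where $S$ averages $M$ independent copies of $W$. As above, choose $L$ and a resolution with

$$\sum_\theta p_\theta\,\varphi_L(1,Y_\theta)>d. \tag{13}$$

*Construction.* Give the cells of the $n$th partition independent uniform seeds. Assign to each $x$ a label $\theta(x)$ with probabilities $p_\theta\rho_\theta(x)$, by inverse transform from the seed of its cell. Let $\mathcal X_\theta=\{x:\theta(x)=\theta\}$, and define

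$$K_n(x,\cdot)=\big(1-\tfrac1n\big)\,\pi(\cdot\mid\mathcal X_{\theta(x)})+\tfrac1n\,\pi .$$

On blocks of zero mass, use $K_n(x,\cdot)=\pi$. This mixture of a Gibbs update and an exact draw is $\pi$-reversible and uniformly ergodic. It therefore defines an instance $I_n\in\mathcal C$.

*Divergence.* By Lemma 4, $\pi(\mathcal X_\theta)\to p_\theta$ and $q_0(\mathcal X_\theta)\to p_\theta Y_\theta$ in probability. Repeating the Gibbs update has no further effect, so $q_0K_n^T$ is within $2T/n$ in $L^1$ of $\sum_\theta q_0(\mathcal X_\theta)\pi(\cdot\mid\mathcal X_\theta)$. Hence

$$D(I_n)\ge\sum_\theta\varphi_L\big(\pi(\mathcal X_\theta),q_0(\mathcal X_\theta)\big)-o(1).$$

A finite partial sum in (13) already exceeds $d$. Thus $\Pr(D(I_n)>d)\to1$.

*Indistinguishability.* A call at a point that has not appeared before opens a family rooted at that point. Every answer joins the family of the point queried. Under $P$, answers are fresh draws from $\pi$ and are almost surely new points. Lemma 3 therefore applies.

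The density of $K_n(x,dx')$ with respect to $\pi$ is at least

$$\big(1-\tfrac1n\big)\frac{\mathbf 1\{\theta(x')=\theta(x)\}}{\pi(\mathcal X_{\theta(x)})},$$

interpreted as zero on null blocks. Let $\Lambda_n(\tau)$ be the expected product of these factors, so that $P_n\ge\Lambda_nP$.

For fixed $\tau$ and large $n$, its distinct points have independent labels. Only assignments that are constant on each family contribute. If a family has label $\theta$, its root contributes probability $p_\theta\rho_\theta(u^\circ)$. Each answer $x'$ contributes probability $p_\theta\rho_\theta(x')$ and a factor tending in probability to $1/p_\theta$. Fatou's lemma gives $\liminf_n\Lambda_n\ge\Lambda$, and (12) follows. ∎

### Proof of Theorem 2

Put $\eta=120Q/M$, fix $d<A_M(I)$, and take the decoys of Theorem 1.

**(a)** The confidence guarantee gives $P_n(\hat D>d)\ge1-\alpha-o(1)$. Total variation distance is at most $\sqrt{2h}$, so $P(\hat D>d)\ge1-\alpha-\sqrt{2\eta}$. Let $d\uparrow A_M(I)$ and use $\sqrt{240}<16$.

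**(b)** We may assume $\sigma>0$ and $d>\mathbb E_I\hat D$. Put $\Delta=\min(d-\mathbb E_I\hat D,\sigma)$. Let $F$ be $\hat D-\mathbb E_I\hat D$ clipped to $[-b,b]$, with $F=0$ if the estimator does not halt. Clipping is monotone and changes $y$ by at most $y^2/(4b)$. Therefore

$$\mathbb E_PF\le\frac{\sigma^2}{4b},\qquad \mathbb E_PF^2\le\sigma^2 .$$

If $J\in\mathcal C$ and $D(J)>d$, then $\hat D-\mathbb E_I\hat D\ge\Delta+(\hat D-\mathbb E_J\hat D)$. Hence

$$\mathbb E_JF\ge\Delta-\frac{\Delta^2+\sigma^2}{4b}\ge\Delta-\frac{\sigma^2}{2b}.$$

For densities $p,p'$ of $P,P_n$, write

$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2 .$$

Cauchy–Schwarz gives $\mathbb E_{P_n}F-\mathbb E_PF\le2\sigma\sqrt{2h}+2bh$, where $h=h(P,P_n)$. Let $n\to\infty$ and choose $b=\sigma/(2\sqrt\eta)$. Then

$$\Delta\le\frac{3\sigma^2}{4b}+2\sigma\sqrt{2\eta}+2b\eta=\big(\tfrac52+2\sqrt2\big)\sigma\sqrt\eta<60\,\sigma\sqrt{Q/M}.$$

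Since $M\ge3600Q$, this shows $\Delta<\sigma$, so $\Delta=d-\mathbb E_I\hat D$. Let $d\uparrow A_M(I)$.

**(c)** We turn the replacement estimate into a bounded one. Define

$$\chi_L(y)=\frac{\varphi_L(e^y,1)}{e^y+1},$$

and define $\chi$ in the same way from $\varphi$. Extend both to $y=\pm\infty$ by limits. Both functions are even. By (9), $0\le\chi_L\le L+1$ and $\chi_L\le\chi\le\chi_L+y^2/(4L)$.

Fix $J\in\mathcal C$. Let $\mu$ be the joint law of the gold-standard half and the target half of the replacement AIDE run, with traces randomly permuted. Let $\mu'$ be that law with the halves exchanged. By the tilting argument preceding (1), $\hat D=\log(d\mu/d\mu')$, because the constants $Z$ cancel. Exchanging the halves negates $\hat D$, so

$$\mathbb E_J\chi_L(\hat D)=\tfrac12\int\varphi_L(d\mu,d\mu')\le\tfrac12\int\varphi(d\mu,d\mu')=\mathbb E_J\hat D. \tag{14}$$

Now retain only the two outputs $x\sim q_g$ and $x'\sim q_t$. Their log likelihood ratio is

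$$R=\log\frac{q_g(x)\,q_t(x')}{q_t(x)\,q_g(x')}.$$

The same symmetry gives $\mathbb E\chi(R)=\mathbb ER=D(J)$, and (10) gives $\mathbb ER^2\le2v$. Data processing for $\varphi_L$ yields

$$\mathbb E_J\chi_L(\hat D)\ge\mathbb E\chi_L(R)\ge D(J)-\frac v{2L}.$$

Thus $\chi_L(\hat D)+v/(2L)$ is an upper bound in expectation on all of $\mathcal C$. It has the same cost as $\hat D$, and its standard deviation is at most $(L+1)/2$. Applying (b) to it and then using (14) on $I$ proves (c). ∎
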